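# On the Quality of the Chattering Solution of Linear SARSA(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear function approximation and $\epsilon$-greedy exploration, SARSA($\lambda$) may chatter instead of converging. Sutton (1999) asked what can be assured about the quality of the chattering solution. We show that the answer depends on the sign of
$$\Theta=(1-\gamma^2)(1-\gamma^2\lambda^2)-\gamma^2\sigma^2,$$
where $\gamma$ is the discount factor and $\sigma^2$ is the $\chi^2$-divergence between two distinct $\epsilon$-greedy action distributions. If $\Theta>0$, the long-run loss of the unmodified online algorithm is at most a constant times the error in approximating the optimal action values. The constant depends on neither the problem nor the features. If $\Theta<0$, no such guarantee exists, even when the feature matrix is square and invertible. Started from zero, SARSA($\lambda$) can then chatter forever with nearly the worst possible return, on a problem where acting at random is nearly optimal. For SARSA(0), the features can be arbitrarily close to a lookup table. Consequently, exact representation guarantees vanishing loss if and only if $\Theta\ge0$.

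## 1. Introduction

SARSA (Rummery and Niranjan, 1994) learns action values while acting almost greedily with respect to them. With a lookup table and fixed exploration, SARSA(0) finds the best policy among those that explore as it does (Singh et al., 2000). With linear features it can chatter, that is, oscillate in a bounded region (Gordon, 1996, 2001). The first of the open problems of Sutton (1999) asks: "What can be assured about the quality of the chattering solution?"

Most later results concern the weights. Perkins and Precup (2003), Melo et al. (2008) and Zou et al. (2019) obtain convergence to a point when the policy is sufficiently insensitive to the weights. Zhang, Tachet des Combes and Laroche (2023) allow any Lipschitz policy if the rewards are small, and give a rate of convergence to a region for projected SARSA. They leave the return of the resulting policies open.

There are also examples in which SARSA or related methods settle on a bad policy (Young and Sutton, 2020; Gopalan and Thoppe, 2022; Mehta and Meyn, 2026). In those examples the features cannot express all value functions. They leave open whether richer features remove the problem, and for which parameters the problem arises.

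This paper answers both questions for every $\lambda\in[0,1]$. The parameters split into two regimes, summarized in Table 1.

| | $\Theta>0$ | $\Theta=0$ | $\Theta<0$ |
|---|---|---|---|
| Features | arbitrary | represent the optimal values | represent every function |
| Long-run behavior | loss $O$(approximation error) | loss tends to $0$ | can be nearly the worst |
| Result | Theorem 4.1(a) | Theorem 4.1(b) | Theorem 4.2 |

*Table 1. What can be assured about linear SARSA($\lambda$). All results concern a single trajectory, with the policy updated at every step and no projection.*

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Fix $\gamma\in(0,1]$, $\lambda\in[0,1]$, $\epsilon\in(0,1)$ and $m\ge2$.

Consider a finite Markov decision process (MDP) with at most $m$ actions in each state and rewards $|r(s,a)|\le r_{\max}$. A transition may end the episode, in which case the next state is drawn from the initial distribution. Put $\gamma_t=0$ if $t$ starts an episode and $\gamma_t=\gamma$ otherwise. An MDP is *acyclic* if no state can occur twice in an episode. When $\gamma=1$ we consider only acyclic MDPs.

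A distribution on the actions $\mathcal A(s)$ is *$\epsilon$-soft* if every action has probability at least $\epsilon/|\mathcal A(s)|$. Let $v_*$ and $q_*$ be the optimal values among $\epsilon$-soft policies:
$$q_*(s,a)=\mathbb E[R_{t+1}+\gamma_{t+1}v_*(S_{t+1})\mid S_t=s,A_t=a],\qquad v_*(s)=\max_{\pi\ \epsilon\text{-soft}}\pi^\top q_*(s,\cdot).$$

The feature matrix $X$ has rows $x(s,a)^\top$, and $x_t=x(S_t,A_t)$. Linear SARSA($\lambda$) is
$$\zeta_t=\lambda\gamma_t\zeta_{t-1}+x_t,\qquad \delta_t=R_{t+1}+\gamma_{t+1}x_{t+1}^\top w_t-x_t^\top w_t,\qquad w_{t+1}=w_t+\alpha_t\delta_t\zeta_t .$$
Throughout, the step sizes are deterministic, positive and nonincreasing, and $\sum_t\alpha_t=\infty$.

The action $A_t$ is drawn from an $\epsilon$-soft distribution $\pi_t$, which may depend on the whole history. We say that the behavior has *slack* $\iota\ge0$ if, for $q=Xw_{t-1}$ and with $w_{-1}=w_0$,
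$$\pi_t^\top q(S_t,\cdot)\ \ge\ \max_{\pi\ \epsilon\text{-soft}}\pi^\top q(S_t,\cdot)-\iota .$$
Slack $0$ means $\epsilon$-greedy with arbitrary tie-breaking. An $\epsilon$-softmax policy has slack at most its temperature times $\log m$.

Let $\mathcal H_t$ be the history just before $A_t$ is drawn. Let $G_t$ be the discounted reward that the learning agent actually collects from time $t$ until the episode ends, if it does. Define
$$\mathcal L_t=v_*(S_t)-\mathbb E[G_t\mid\mathcal H_t],\qquad \mathrm{Loss}_T=\frac{\sum_{t<T}\alpha_t\,\mathbb E\mathcal L_t}{\sum_{t<T}\alpha_t}.$$
This criterion does not require the policy to converge. With $\Delta_t=v_*(S_t)-\pi_t^\top q_*(S_t,\cdot)\ge0$, telescoping gives
$$\mathcal L_t=\mathbb E\Big[\sum_{k\ge0}\gamma_{t+1}\cdots\gamma_{t+k}\,\Delta_{t+k}\,\Big|\,\mathcal H_t\Big]\ge0. \tag{1}$$

Finally, let $\pi_+$ and $\pi_-$ be the $\epsilon$-greedy distributions on $m$ actions that favor actions $1$ and $2$, respectively. Set
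$$\sigma^2=\chi^2(\pi_+\|\pi_-)=(1-\epsilon)^2\Big(\frac m\epsilon+\frac1{1-\epsilon+\epsilon/m}\Big),\qquad \Theta=(1-\gamma^2)(1-\gamma^2\lambda^2)-\gamma^2\sigma^2 .$$

## 3. Stochastic Approximation with a Discontinuous Policy

Our counterexample is designed in continuous time. This section transfers it to the algorithm. Let the MDP be acyclic.

For frozen weights $w$, put $q=Xw$ and define the $\lambda$-return along an episode by
$$G^\lambda_t=R_{t+1}+\gamma U_{t+1},\qquad U_t=(1-\lambda)q(S_t,A_t)+\lambda G_t^\lambda,$$
with $U=0$ after termination. For a law $\mu$ of an episode, let $d_\mu(z)$ be the probability of visiting the state-action pair $z$. Let $\hat q_\mu(z)$ be the expected $\lambda$-return from $z$, given a visit. The expected update over an episode is
$$f_\mu(w)=\mathbb E_\mu\sum_t\delta_t\zeta_t=\sum_z d_\mu(z)\,x(z)\,\big(\hat q_\mu(z)-q(z)\big). \tag{2}$$

Let $M(w)$ be the set of episode laws generated by history-dependent behaviors that are $\epsilon$-greedy for $Xw$ at every step. This set is compact and convex. A *fluid solution* is an absolutely continuous path with $\dot w=f_{\mu(t)}(w)$ and $\mu(t)\in M(w(t))$ almost everywhere. By Filippov's selection lemma, $\mu(t)$ can be taken measurable.

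Let $J_n$ be the expected discounted return of episode $n$ of SARSA($\lambda$), given the earlier episodes.

**Lemma 3.1.** *Let $O$ be bounded and open, $J\in\mathbb R$, and $0<\tau<T$. Suppose every fluid solution on $[0,T+2\tau]$ starting in $\overline O$ has a time $t\in[2\tau,T]$ such that*

1. *$w(t)\in O$;*
2. *$w([0,t])$ has diameter greater than $\tau$;*
3. *for $t'\in[\tau,t+2\tau]$, every law in $M(w(t'))$ has expected return less than $J$.*

*Then for every $\delta>0$ there is $c>0$ with the following property. If $w_0\in O$, $\iota\le c$ and $\sum_t\alpha_t^2\le c$, then with probability at least $1-\delta$ the weights are bounded, do not converge, and satisfy $J_n<J$ for all large $n$.*

The proof is in Appendix A. The lemma remains true if (2) is multiplied by a positive constant, since this only changes the unit of time.

## 4. SARSA with Linear Function Approximation

We first give the guarantee. Its assumption $\|x(s,a)\|\le1$ is a normalization, since scaling the features amounts to scaling the step sizes.

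**Theorem 4.1.** *Let $\Theta\ge0$. There are $c,C>0$, depending only on $(\gamma,\lambda,\epsilon,m)$, such that the following holds for every MDP and all features with $\|x(s,a)\|\le1$, whenever $\alpha_0\le c$ and $\alpha_{t+1}\ge(1-c)\alpha_t$.*

*(a) If $\Theta>0$, then for every vector $w^\circ$ and every $T\ge1$,*
$$\mathrm{Loss}_T\le C\left(\|Xw^\circ-q_*\|_\infty+\iota+\sqrt{\frac{\|w_0-w^\circ\|^2+r_{\max}^2\sum_{t<T}\alpha_t^2}{\sum_{t<T}\alpha_t}}+\frac{r_{\max}}T\right).$$

*(b) If $\Theta=0$, $\iota=0$, $\sum_t\alpha_t^2<\infty$, and $q_*$ is in the column space of $X$, then $\mathrm{Loss}_T\to0$.*

The next theorem shows what can happen on the other side of the threshold.

**Theorem 4.2.** *Let $\Theta<0$ and $\delta\in(0,1/2)$. There are an acyclic MDP, a square invertible feature matrix $X$, and $c>0$ with the following properties. Expected returns are measured on the scale where the worst policy scores $0$ and the best scores $1$.*

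1. *The uniformly random policy scores at least $1-\delta$.*
2. *If $w_0=0$, $\iota\le c$ and $\sum_t\alpha_t^2\le c$, then with probability at least $1-\delta$ the weights are bounded, do not converge, and satisfy $J_n\le\delta$ for all large $n$.*

*If moreover $\lambda<1$ and $\gamma^2(1+\sigma^2)>1$, one can take $X=D(I+E)$, with $D$ positive diagonal and $\|E\|\le\delta$.*

For $\lambda=0$, the last condition is exactly $\Theta<0$. A diagonal feature matrix is a lookup table with a separate learning rate for each entry.

**Corollary 4.3.** *Use $\epsilon$-greedy behavior, $w_0=0$, and $\alpha_t=c_\alpha/(t_0+t)^{\epsilon_\alpha}$ with $c_\alpha>0$ and $\epsilon_\alpha\in(1/2,1]$. The following are equivalent.*

1. *$\gamma^2\sigma^2\le(1-\gamma^2)(1-\gamma^2\lambda^2)$.*
2. *For every MDP and every $X$ whose column space contains $q_*$, $\mathrm{Loss}_T\to0$ for all large $t_0$.*
3. *For every MDP and every square invertible $X$, $\mathrm{Loss}_T\to0$ for all large $t_0$.*

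The proofs are in Appendix B.

**Significance of Theorem 4.1.** The bound concerns the reward collected while the policy keeps changing. It needs no fixed point, ergodicity, rank condition or bound on the size of the rewards relative to the policy's Lipschitz constant. Only $q_*$ has to be approximated. The constant does not involve the number of states, the dimension, a mixing time or an eigenvalue of the features. With a constant step size of order $T^{-1/2}$, the terms other than the approximation error and the slack are $O(T^{-1/4})$.

**Significance of Theorem 4.2.** An invertible $X$ represents the action values of every policy and is closed under every Bellman operator. The projected Bellman equation then has the single solution $q_*$. Hence, when $\Theta<0$, no assumption on the span of the features can ensure good performance. The failure is caused by interference between updates.

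This regime contains the usual parameters. For $m=2$ and $\lambda=0$, the condition $\Theta\ge0$ requires $\gamma$ below about $0.24$ when $\epsilon=0.1$, and $\epsilon$ above about $0.76$ when $\gamma=0.9$. Increasing $m$ or $\lambda$ only shrinks the set where it holds.

The counterexample works as follows. When $\Theta<0$, there is a subproblem, which we call a *latch*, with an optimal equilibrium and a long-lived suboptimal state. Learning the value of the latch disturbs another prediction. Correcting that prediction flips the latch, and the process repeats. The decaying errors of two further predictions steer the agent's actions, so the agent itself schedules these phases. While doing so, it almost never takes the rewarding actions.

**Limitations.** Theorem 4.2 is a worst-case statement. Its MDP is large, and the difference between the best and worst returns is small compared with the largest reward. We do not claim that such behavior is typical, or that it occurs from every initialization. We do not know whether nearly diagonal features can fail throughout $\Theta<0$ when $\lambda>0$. At $\Theta=0$ we treat only exact representation.

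## 5. Related Work

**Comparison with Zhang et al. (2023).** Their theorem locates the weights of projected SARSA(0) in a ball, assuming ergodicity and a small product of the reward scale and the policy's Lipschitz constant. Our results concern returns, and they include $\epsilon$-greedy policies and eligibility traces. Theorem 4.2 shows that boundedness alone says nothing about quality, even with zero approximation error. Meyn (2024) and Liu et al. (2025) prove boundedness for linear Q-learning, also without bounding the return.

**Counterexamples.** Young and Sutton (2020) show convergence to the worst policy under state aggregation. Gopalan and Thoppe (2022) describe Q-learning and SARSA by differential inclusions, under idealized sampling, and exhibit bad attractors. Mehta and Meyn (2026) find a second solution of the projected Bellman equation for Q-learning when the optimal values are representable. The single-feature example in Lemma B.1 is of this kind, and it reaches the exact threshold for SARSA($\lambda$). Spurious solutions disappear when $X$ is invertible, so Theorem 4.2 needs a different mechanism. Oliviers and Vinnicombe (2026) give tabular counterexamples for Monte Carlo exploring starts. Achiam et al. (2019) propose generalization between state-action pairs as a cause of instability in deep Q-learning.

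**Guarantees and techniques.** Van Roy (2006) bounds the loss of on-policy fixed points under state aggregation. Melo et al. (2008) and Chen et al. (2022) prove convergence of linear Q-learning by comparing second moments under the behavior and greedy policies. For $\lambda=0$, our condition is related to theirs. The proof of Theorem 4.1 combines the telescoping potential of Schapire and Warmuth (1996) with a storage function in the sense of Willems (1972). Lemma 3.1 is a version of the differential inclusion method of Benaïm et al. (2005).

## 6. Conclusion

One inequality determines when exact representation ensures that linear SARSA($\lambda$) performs well on every problem. When it holds strictly, the guarantee degrades linearly with the approximation error. When it fails, the chattering solution can be nearly the worst even though every value function is representable. An account of SARSA's success at the usual parameters must therefore restrict the problems, the initialization, or the inner products between features. Finding natural restrictions of this kind remains open.

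## A. Proofs of Section 3

**Proof of Lemma 3.1.** The drift grows at most linearly. Hence fluid solutions starting in $\overline O$ stay in some ball $\|w\|\le R-1$ on $[0,T+2\tau]$.

Let $W_n$ and $a_n$ be the weights and the step size at the start of episode $n$. Let $\mu_n$ be the law of that episode given the earlier ones. Episodes have bounded length, so $\sum_na_n=\infty$. Until $\|W_n\|$ first exceeds $R$,
$$W_{n+1}-W_n=a_nf_{\mu_n}(W_n)+a_n\xi_{n+1}+O(a_n^2+a_n-a_{n+1}),$$
where the $\xi_n$ are bounded martingale differences. Apply Doob's inequality to the stopped martingale. With probability at least $1-\delta$, the sum of the last two terms over any interval of indices before the exit has norm at most $e(c)$, where $e(c)\to0$ as $c\to0$. We work on this event.

Suppose $W_n\in O$ and no exit has occurred. Measure time from $n$ by summing the step sizes $a_k$. We claim that, for small $c$:

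- no exit occurs within time $T+2\tau$;
- the sequence is in $O$ again at some time $\hat t\in[\tau,T+\tau]$, and its diameter up to then exceeds $\tau$;
- all episodes with times in $[\tau,\hat t+\tau]$ have $J_k<J$.

Suppose otherwise, and take violating sequences with $c\to0$. Their linear interpolations, stopped on exit, have a subsequence converging uniformly to a Lipschitz path $w(\cdot)$ that starts in $\overline O$.

If the initial weights of a sequence of episodes tend to $w$, while the step sizes and slack tend to zero, then every limit of their laws belongs to $M(w)$. Since $M(w)$ is convex and $f_\mu$ is linear in $\mu$, the limit path is a fluid solution up to any exit. It stays in the ball of radius $R-1$, so there is no exit for small $c$.

Conditions 1 and 2 now give the second assertion, with $\hat t\to t$. If the third failed along a subsequence, a limit law would violate condition 3. This contradiction proves the claim. Applying it at successive returns to $O$ proves the lemma. ∎

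## B. Proofs of Section 4

### B.1 Proof of Theorem 4.1

Here $C$ denotes constants that depend only on $(\gamma,\lambda,\epsilon,m)$. Since $\Theta\ge0$ and $\sigma>0$, we have $\gamma<1$ and $\|\zeta_t\|\le C$.

Put $\mathcal E=\|Xw^\circ-q_*\|_\infty+\iota$, $D_t=w_t-w^\circ$ and $\alpha_{-1}=\alpha_0$. Define
$$e_t=x_t^\top D_{t-1},\qquad \tilde e_t=x_t^\top D_t,\qquad E_t=\zeta_t^\top D_t,\qquad Y_t=\gamma_tE_{t-1},\qquad Y_0=0.$$
Then $Y_t$ is $\mathcal H_t$-measurable. With $\delta_{-1}=0$,
$$|E_t-\lambda Y_t-e_t|+|\tilde e_t-e_t|\le C\alpha_{t-1}|\delta_{t-1}|. \tag{3}$$
Let $\bar e_t$ and $\varsigma_t$ be the mean and standard deviation of $e_t$ given $\mathcal H_t$.

**Step 1: greediness controls the gap.** Let $\pi_*$ attain $v_*(S_t)$. The $\chi^2$-divergence is jointly convex, so its maximum over pairs of $\epsilon$-soft distributions is attained at $\epsilon$-greedy ones. That maximum increases with the number of actions. Hence $\chi^2(\pi_*\|\pi_t)\le\sigma^2$.

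Write $q_*=Xw_{t-1}-XD_{t-1}+(q_*-Xw^\circ)$. The slack condition and Cauchy–Schwarz give
$$0\le\Delta_t=(\pi_*-\pi_t)^\top q_*(S_t,\cdot)\le\sigma\varsigma_t+2\mathcal E. \tag{4}$$

**Step 2: a storage function.** Let $j=(1-\gamma^2\lambda)/2$ and $k=j/\gamma^2$. Define
$$P_t=Y_t(e_t-\Delta_t)-kY_t^2,\qquad N_t=jE_t^2-\tilde e_tE_t,\qquad W_t=k(\gamma^2-\gamma_{t+1}^2)E_t^2\ge0 .$$
Up to an error of at most $2\mathcal E$, the temporal difference $\delta_t$ equals
$$\big[R_{t+1}+\gamma_{t+1}q_*(S_{t+1},A_{t+1})-q_*(S_t,A_t)\big]+\gamma_{t+1}e_{t+1}-\tilde e_t .$$
The variable $E_t$ is determined by $\mathcal H_t$ and $A_t$. By the Bellman equation, the bracket times $E_t$ has expectation $-\mathbb E[Y_{t+1}\Delta_{t+1}]$. Therefore
$$\mathbb E[\delta_tE_t]\le\mathbb E\big[P_{t+1}+N_t-W_t+2\mathcal E|E_t|\big]. \tag{5}$$

Let $N_t^\circ=j(\lambda Y_t+e_t)^2-e_t(\lambda Y_t+e_t)$. Dropping time indices,
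$$\mathbb E[P+N^\circ\mid\mathcal H]=-(1-j)(\bar e^2+\varsigma^2)+(1-\gamma^2\lambda^2)Y\bar e-Y\Delta-k(1-\gamma^2\lambda^2)Y^2 .$$
By (4), $-Y\Delta\le\sigma|Y|\varsigma-\sigma Y^+\varsigma+2\mathcal E|Y|$, where $Y^+=\max(Y,0)$. Completing squares gives
$$\mathbb E[P+N^\circ\mid\mathcal H]\le-\Xi+2\mathcal E|Y|, \tag{6}$$
where
$$\Xi=(1-j)\big[(\bar e-a_1Y)^2+(\varsigma-a_2|Y|)^2\big]+\frac{\Theta\,Y^2}{2\gamma^2(1+\gamma^2\lambda)}+\sigma Y^+\varsigma\ \ge0,$$
$$a_1=\frac{1-\gamma^2\lambda^2}{1+\gamma^2\lambda},\qquad a_2=\frac{\sigma}{1+\gamma^2\lambda}.$$

**Step 3: summation.** Put $\mathcal U_t=\mathbb E[Y_t^2+e_t^2]$, $d_t=\mathbb E\delta_t^2$ and $\nu_t=\alpha_t^2+\alpha_{t-1}-\alpha_t$. From (3) and (4),
$$\mathbb E|N_t-N_t^\circ|\le C\alpha_{t-1}(\mathcal U_t+d_{t-1}),\qquad \mathbb EP_t\le\frac{\mathbb E(e_t-\Delta_t)^2}{4k}\le C(\mathbb Ee_t^2+\mathcal E^2).$$
Sum the inequality $\|D_{t+1}\|^2\le\|D_t\|^2+2\alpha_t\delta_tE_t+C\alpha_t^2\delta_t^2$ over $t<T$. Use (5), pair $P_t$ with $N_t$, noting that $P_0=0$, and apply (6). This gives
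$$\begin{aligned}\mathbb E\|D_T\|^2+2\sum_{t<T}\alpha_t\mathbb E[\Xi_t+W_t]\le{}&\|D_0\|^2+C\alpha_{T-1}(\mathbb Ee_T^2+\mathcal E^2)\\&+C\sum_{t<T}\Big(\alpha_t\mathcal E\sqrt{\mathcal U_t}+\alpha_t^2d_t+\nu_t(\mathcal U_t+\mathcal E^2)\Big).\end{aligned}\tag{7}$$

**Step 4: the case $\Theta>0$.** Now $\mathbb E\,\Xi_t\ge\mathcal U_t/C$, and $\nu_t\le3c\alpha_t$. With $b=r_{\max}+\mathcal E$, we have
$$d_t\le C\big(b^2+\mathcal U_t+\mathbb Ee_{t+1}^2+\alpha_{t-1}^2d_{t-1}\big),\qquad \mathbb Ee_T^2\le2\,\mathbb E\|D_T\|^2+C\alpha_{T-1}^2d_{T-1}.$$
For small $c$, these inequalities imply
$$\sum_{t<T}\alpha_t^2d_t+\alpha_{T-1}\mathbb Ee_T^2\le C\sum_{t<T}\alpha_t^2(b^2+\mathcal U_t)+Cc\,\mathbb E\|D_T\|^2 .$$
Substitute this in (7) and apply Young's inequality to $\mathcal E\sqrt{\mathcal U_t}$. For small $c$, all terms containing $\mathcal U_t$ or $D_T$ are absorbed on the left. With (4), we obtain
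$$\sum_{t<T}\alpha_t\mathbb E\Delta_t^2\le C\Big(\|D_0\|^2+\mathcal E^2\sum_{t<T}\alpha_t+r_{\max}^2\sum_{t<T}\alpha_t^2\Big). \tag{8}$$

Take $c\le(1-\gamma)/2$. Use (1), the bound $\alpha_t\le(1-c)^{-i}\alpha_{t+i}$, and $\Delta_t\le Cr_{\max}$ for the terms at or beyond time $T$. Then
$$\sum_{t<T}\alpha_t\mathbb E\mathcal L_t\le C\sum_{t<T}\alpha_t\mathbb E\Delta_t+C\alpha_{T-1}r_{\max}. \tag{9}$$
Since $\alpha_{T-1}\le T^{-1}\sum_{t<T}\alpha_t$, part (a) follows from (8), (9) and Cauchy–Schwarz.

**Step 5: the case $\Theta=0$.** Choose $w^\circ$ with $\mathcal E=0$. The quantities $\mathcal U_t$, $d_t$ and $\mathbb Ee_{t+1}^2$ are at most $C(r_{\max}^2+\max_{i\le t}\mathbb E\|D_i\|^2)$, and $\sum_t\nu_t<\infty$. For small $c$, (7) and the discrete Gronwall inequality give
$$\sup_t\mathbb E\|D_t\|^2<\infty,\qquad \sum_t\alpha_t\mathbb E[\Xi_t+W_t]<\infty.$$

Write $F_t\approx F'_t$ if the $\alpha$-weighted average of $\mathbb E|F_t-F'_t|$ tends to zero. The form of $\Xi_t$ gives $\bar e_t\approx a_1Y_t$, $\varsigma_t\approx a_2|Y_t|$ and $Y_t^+\varsigma_t\approx0$. As second moments are bounded, the last two imply $Y_t^+\approx0$.

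The summability of $\alpha_t\mathbb EW_t$ and (3) give $Y_{t+1}\approx\gamma(\lambda Y_t+e_t)$. Thus the weighted average $\bar Y$ of $\mathbb EY_t$ satisfies $\bar Y=\gamma(\lambda+a_1)\bar Y+o(1)$. Now
$$1-\gamma(\lambda+a_1)=\frac{(1-\gamma)(1-\gamma\lambda)}{1+\gamma^2\lambda}>0,$$
so $\bar Y\to0$. Since $|Y|=2Y^+-Y$, we get $Y_t\approx0$. Hence $\varsigma_t\approx0$ and, by (4), $\Delta_t\approx0$. Part (b) follows from (9). ∎

### B.2 Proof of Theorem 4.2

We construct a latch, embed it in an idealized oscillator, and then realize the oscillator by an MDP.

#### The latch

A *latch with constant $K\ge2$ and leak $\ell$* consists of points $y_\pm$ and maps $f,v$, defined on the disjoint open balls of radius $1/K$ around these points, with the following properties.

- **(L1)** The vector $y_\Delta=y_+-y_-$ has norm $1$. The origin lies on the segment $[y_-,y_+]$, and $\|y_-\|\ge1/K$.
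- **(L2)** On each ball $f$ is affine with negative definite, not necessarily symmetric, linear part. Also $f(y_+)=0$ and $\|f(y_-)\|\le\ell$.
- **(L3)** On each ball $v$ is real-valued and affine, and $v(y_+)-v(y_-)=1$. Its gradient has norm at most $K$ near $y_+$ and at most $1-1/K$ near $y_-$.

For an acyclic MDP with weights $y$, write $v_\mu(y)=\mathbb E_\mu U_0$, with $U_0$ as in Section 3.

**Lemma B.1.** *If $\Theta<0$, there is $K$ such that the following holds for every $\ell>0$. Some acyclic MDP with square invertible features realizes a latch with constant $K$ and leak $\ell$. That is, $f_\mu=f$ and $v_\mu=v$ on the two balls for all $\mu\in M(y)$.*

The proof is in Appendix C.2.

#### The oscillator

For $u\in\mathbb R^2\setminus\{0\}$, let $l_1=u_2-u_1/4$ and $l_2=u_2-u_1/2$. Define four sectors:
$$\mathrm I:\ l_1,l_2>0;\qquad \mathrm{II}:\ l_1>0>l_2;\qquad \mathrm{III}:\ l_1,l_2<0;\qquad \mathrm{IV}:\ l_1<0<l_2 .$$
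Put $\rho(u)=|l_1l_2|/\|u\|^2\le2$. Let $\varphi$ equal $\Lambda_+\rho$ on I, $\Lambda_-\rho$ on III, and $0$ elsewhere. Let $\psi$ equal $\Lambda_0\rho$ on II and IV, and $0$ elsewhere. Both functions are continuous and depend only on the direction of $u$.

An *ideal solution* is a Lipschitz path $(y,B,\Omega,u)$ that satisfies, at almost every time with $u\ne0$,
$$\begin{aligned}\dot y&=\varphi(u)F-\psi(u)Z\,y_\Delta, & \dot B&=\gamma^2\kappa^4\varphi(u)(V-B)-\kappa^2\psi(u)Z,\\ \dot\Omega&=-\psi(u)Z, & \dot u_k&=\dot B-ku_k\quad(k=1,2),\end{aligned}\tag{10}$$
where $Z=\Omega+B+\kappa^2y_\Delta^\top y$. The functions $F(t)$ and $V(t)$ are bounded and measurable. They equal $f(y)$ and $v(y)-v(y_-)$ whenever $y$ is in one of the balls.

Define the section
$$\Sigma=\big\{\|y-y_+\|\le3\omega,\ |B|\le\omega,\ |\Omega|\le\omega,\ u=-\xi(1,\tfrac14)\text{ with }\xi\in[0.1,0.3]\big\}.$$

**Lemma B.2.** *Given $K$, one can choose $\omega$, then $\kappa$ as small as desired, then $\Lambda_0$, $\Lambda_-$ and $\ell$, and finally $\Lambda_+$ for any latch with constant $K$ and leak $\ell$, so that the following holds.*

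*There is a point $p^\circ=(0,B^\circ,\Omega^\circ,u^\circ)$ such that every ideal solution starting in $\Sigma\cup\{p^\circ\}$ satisfies $\|u\|\ge1/25$ at all times. Each such solution crosses the relative interior of $\Sigma$ at a time in $(1,4)$, with $l_1$ changing sign strictly. Before that time, $B$ varies by more than $1/2$.*

The proof is in Appendix C.3. Fix these parameters and a latch from Lemma B.1.

#### The MDP

The remaining parameters are chosen in this order: a large integer $H$, a small $\vartheta>0$, a large $\Lambda$, and a small $\beta>0$. Besides the latch, the MDP has four single-action states and a tree called the *gate*.

The single-action states have their own weights $w_{\rm p},w_{\rm s},w^{(1)},w^{(2)}$. Their estimated values, which are linear in the weights and so specify their features, are as follows.

| State | Estimated value | Reward | Next |
|---|---|---|---|
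| probe | $\gamma\kappa^2w_{\rm p}$ | $-\gamma(B^\circ+v(y_-))$ | start of the latch |
| spring | $w_{\rm s}+\kappa w_{\rm p}+\kappa y_\Delta^\top y$ | $-(\Omega^\circ+B^\circ)/\kappa$ | end |
| timer $k=1,2$ | $\sqrt k\,\beta^4(w^{(k)}+\beta w_{\rm p})$ | $-\sqrt k\,\beta^5\kappa^{-2}u_k^\circ$ | end |

Introduce the coordinates
$$B=B^\circ+\kappa^2w_{\rm p},\qquad \Omega=\Omega^\circ+\kappa w_{\rm s},\qquad u_k=u_k^\circ+\kappa^2\Big(\frac{w^{(k)}}\beta+w_{\rm p}\Big),\qquad I_k=-\frac{\kappa^2w^{(k)}}{k\beta}.$$
We call $(y,B,\Omega,u)$ the *slow coordinates*. They equal $p^\circ$ at $w=0$. The estimated value minus the reward is $Z/\kappa$ at the spring and $\sqrt k\,\beta^5\kappa^{-2}u_k$ at timer $k$.

The states of the gate are the action sequences of lengths $i=0,\dots,H-1$, and each has $m$ actions. Let $n_i=(\cos\frac{2\pi i}H,\sin\frac{2\pi i}H)$. Put $\chi(1)=1$, $\chi(2)=-1$, and $\chi(a)=0$ for other actions. A pair $z$ at level $i$ with action $a$ has its own weight $w_z$ and estimated value
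$$q(z)=\beta^4\sqrt\Lambda\,w_z+\beta^6\Lambda\,\vartheta^i\chi(a)\,n_i^\top I .$$

Rewards in the gate are zero before the last action. After the actions $a_0,\dots,a_{H-1}$, compute
$$\hat n=\frac{\pi}{2(1-\epsilon)H}\sum_i\chi(a_i)\,n_i .$$

- If $\|\hat n\|<1/2$, the agent receives the *prize* $\beta^7$ and the episode ends.
- Otherwise the reward is zero. The agent moves to the probe with probability $\beta^8\varphi(\hat n)$ and to the spring with probability $\beta^8\psi(\hat n)$. With the remaining probability the episode ends.

Each episode starts at the root of the gate or at one of the two timers, with equal probabilities. The MDP is acyclic. The matrix $X$ is block triangular with invertible diagonal blocks, so it is invertible.

For any behavior, the expected return is
$$J_0+\tfrac13\gamma^{H-1}\beta^7\big(\Pr(\text{prize}\mid\text{gate})+O(\beta)\big), \tag{11}$$
where the contribution $J_0$ of the timers does not depend on the behavior. Under the uniform policy, $\hat n\to0$ in probability as $H\to\infty$. That policy therefore wins the prize with probability tending to one.

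#### The fluid equations

Multiply the drift (2) by $3\beta^{-8}$. Let $Q=q/\beta^6$ and $\hat Q=\hat q_\mu/\beta^6$ on the gate. Given a start in the gate, let $P(z)$ be the probability of visiting $z$. Then $P(z)\ge\eta:=(\epsilon/m)^H$. Let $\bar\varphi$ and $\bar\psi$ be the conditional expectations of $\varphi(\hat n)$ and $\psi(\hat n)$, counted as zero when the prize is won.

Substituting the features into (2) gives
$$\begin{aligned}\dot y&=\bar\varphi f_\mu(y)-\bar\psi Z\,y_\Delta, & \dot B&=\gamma^2\kappa^4\bar\varphi\big(v_\mu(y)-v(y_-)-B\big)-\kappa^2\bar\psi Z+O(\beta^2),\\ \dot\Omega&=-\bar\psi Z, & \dot u_k&=\dot B-ku_k+O(\beta^2),\qquad \dot I=u+O(\beta^2).\end{aligned}\tag{12}$$
In $f_\mu$ and $v_\mu$, the law is the conditional law inside the latch. For a gate pair at level $i$ with action $a$,
$$\dot Q(z)=\Lambda P(z)\big(h_z-Q(z)\big),\qquad h_z=\hat Q(z)+\frac{\vartheta^i\chi(a)\,n_i^\top\dot I}{P(z)}. \tag{13}$$

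The error terms hold for bounded slow coordinates and bounded $Q$, with constants that may depend on all parameters except $\beta$. They have two sources. The timers contribute $\beta^{-8}O(\beta^5)O(\beta^5)=O(\beta^2)$ to $\dot w_{\rm p}$. The gate contributes $\beta^{-8}O(\beta^5)O(\beta^6)=O(\beta^3)$ to $\dot w^{(k)}$, and hence $O(\beta^2)$ to $\dot u$ and $\dot I$. On the last level of the gate, $\hat Q=O(\beta)$.

Start the slow coordinates within distance $1$ of $\Sigma\cup\{p^\circ\}$. As long as the error terms are at most $1$, Gronwall's inequality bounds the slow coordinates, their derivatives and $\|\dot I\|$ on $[0,5]$ by a constant $S\ge1$. This constant does not depend on $H,\vartheta,\Lambda,\beta$. Set
$$\vartheta=\frac{\eta}{30SH},\qquad b_i=\frac{3S\vartheta^i}{\eta},\qquad\text{so that}\qquad b_{i+1}=\frac{\vartheta^i}{10H}.$$

**Lemma B.3.** *Take $\Lambda$ large and then $\beta$ small. Suppose also that initially $|Q(z)|\le b_i$ for every pair at each level $i$. Then:*

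1. *the bounds above hold on $[0,5]$, and $|Q(z)|<b_i$ for $t>0$;*
2. *if $t\ge1/H$ and $|n_i^\top u(t)|\ge1/H$, every level-$i$ state has a unique greedy action. It is $1$ if $n_i^\top u(t)>0$ and $2$ otherwise.*

The proof is in Appendix C.4.

Suppose $\|u(t)\|$ is bounded away from zero. Then part 2 applies to all but $O(1)$ levels. At each such level, $\chi(a_i)$ has conditional mean $(1-\epsilon)\operatorname{sign}(n_i^\top u)$. Moreover,
$$\frac1H\sum_i\operatorname{sign}(n_i^\top u)\,n_i\to\frac2\pi\,\frac u{\|u\|}.$$
Chebyshev's inequality for martingales shows that $\hat n-u/\|u\|\to0$ in probability. Thus, as $H\to\infty$,
$$\bar\varphi-\varphi(u)\to0,\qquad \bar\psi-\psi(u)\to0,\qquad \Pr(\text{prize}\mid\text{gate})\to0, \tag{14}$$
uniformly over such times $t\ge1/H$ and over $\mu\in M(w(t))$.

#### Passing to the algorithm

For each $H$, choose the other parameters as above, with $\beta$ so small that all error terms tend to zero as $H\to\infty$. Let $O_H$ be the set of weights whose slow coordinates are at distance less than $1/H$ from $\Sigma\cup\{p^\circ\}$ and which satisfy $|Q(z)|<b_i$ at every level $i$. This set is bounded and open, and it contains $0$.

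We claim that, for large $H$, Lemma 3.1 applies with $O=O_H$, $\tau=1/4$, $T=4$ and $J=J_0+\frac13\gamma^{H-1}\beta^7\delta/4$.

Suppose not, and take violating fluid solutions with $H\to\infty$. Their slow coordinates are uniformly Lipschitz, so a subsequence converges uniformly to a path starting in $\Sigma\cup\{p^\circ\}$. Pass also to weak-$*$ limits of the bounded functions $f_\mu(y)$ and $v_\mu(y)$. By (12), (14) and Lemma B.1, the limit path is an ideal solution.

By Lemma B.2, this path crosses the relative interior of $\Sigma$ at a time in $(1,4)$. For large $H$, the intermediate value theorem applied to $l_1$ shows that the fluid solution meets $\Sigma$ near that time. Together with Lemma B.3, this gives condition 1 of Lemma 3.1. Condition 2 holds because $w_{\rm p}$ varies by more than $1/(2\kappa^2)$. Condition 3 follows from $\|u\|\ge1/25$ on the limit path, (11) and (14). This contradiction proves the claim.

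By (11) and (14), the worst and best returns correspond to prize probabilities $o(1)$ and $1-o(1)$. On the normalized scale, $J$ is therefore less than $\delta$ and the uniform policy scores more than $1-\delta$, for large $H$. Lemma 3.1 now proves assertions 1 and 2 of the theorem.

#### Nearly diagonal features

Divide each row of $X$ outside the latch by the coefficient of its own weight. The off-diagonal part of these rows has norm at most $\sqrt2\kappa+O(\beta)$, which can be made less than $\delta$. It remains to replace the latch by one with diagonal features. Assume $\lambda<1$ and $\gamma^2(1+\sigma^2)>1$.

Take an $m$-ary tree of depth $N$ with zero rewards. Group its complete action sequences by their numbers of $1$'s and $2$'s. There are at most $(N+1)^2$ classes, and the likelihood ratio of $\pi_+$ to $\pi_-$ is constant on each. Hence some class $\mathcal T$ satisfies
$$\frac{\Pr_{\pi_+}(\mathcal T)^2}{\Pr_{\pi_-}(\mathcal T)}\ge\frac{(1+\sigma^2)^N}{(N+1)^2}.$$
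Let $p_{\max}$ and $p_{\min}>0$ be the largest and smallest probabilities of $\mathcal T$ under $\epsilon$-soft policies.

Sequences in $\mathcal T$ lead to a single-action leaf, and all others end the episode. The leaf has reward $r=1/(\gamma^Np_{\max})$ and estimated value $ry$, where $y$ is a scalar weight. It also ends the episode. Then
$$\frac{p_{\min}}{p_{\max}}\le p_{\min}r^2\le\frac{(N+1)^2}{(\gamma^2(1+\sigma^2))^N}\to0 .$$

At the leaf, $U=r\upsilon(y)$ with $\upsilon(y)=\lambda+(1-\lambda)y$. Let $y_\pm$ solve $\upsilon(y_\pm)=\pm1$. If the tree's values are optimal for the terminal payoff $r\upsilon(y)$, the drift of $y$ and the expected $U_0$ are
$$(f,v)=\begin{cases}\big(p_{\max}r^2(1-y),\ \upsilon(y)\big),&\upsilon(y)>\tfrac12,\\[2pt] \big(p_{\min}r^2(1-y),\ \tfrac{p_{\min}}{p_{\max}}\upsilon(y)\big),&\upsilon(y)<-\tfrac12 .\end{cases}$$
Rescale rewards and features by factors bounded above and below uniformly in $N$. These maps then form a latch whose constant does not depend on $N$ and whose leak tends to zero. Fix $N$ so that the leak is small enough, and let $r$ denote the rescaled reward.

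Give the tree one-hot features multiplied by $\sqrt{\Lambda'}$, where $\Lambda'$ is chosen after $H$. Add to $O_H$ the requirement that the tree's values have magnitude less than $3r$. Each such value follows an equation $\dot q=k(t)(\hat q-q)$. Here $k(t)\ge\Lambda'k_0$, with $k_0>0$ independent of $\Lambda'$ and $\beta$, because the behavior is $\epsilon$-soft.

By backward induction, these values are bounded by the larger of $3r$ and the running maximum of $r|\upsilon(y)|$. So the constant $S$ remains uniform.

Let $q^*_t$ be the optimal $\epsilon$-soft values of the tree for the payoff $r\upsilon(y(t))$. They are uniformly Lipschitz in $t$. As $\Lambda'\to\infty$, both $q-q^*_t$ and $\hat q-q_t^*$ tend to zero uniformly on every interval $[t_1,5]$ with $t_1>0$. This follows by backward induction:

- On the last level, $\hat q=q^*_t$.
- At any level, Lemma C.1 transfers convergence from $\hat q$ to $q$.
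- Greedy actions at that level are then asymptotically optimal, which gives convergence of $\hat q$ at the preceding level.

Thus the tree's policy is asymptotically optimal. On the two balls, the drift of $y$ tends to $f(y)$ and $v_\mu$ tends to $v(y)$. At the return to $\Sigma$, the tree's values have magnitude at most $2r+o(1)<3r$. Choosing $\Lambda'$ large enough for each $H$, the preceding compactness argument applies unchanged. ∎

### B.3 Proof of Corollary 4.3

For large $t_0$, the step sizes satisfy the hypotheses of both theorems. Theorem 4.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

If $\Theta<0$, take the MDP of Theorem 4.2. The uniform policy is $\epsilon$-soft. With probability at least $1-\delta$, the conditional expected loss at the start of every late episode is therefore at least $1-2\delta$ on the normalized scale. All losses are nonnegative, episodes have bounded length, and the step sizes are nonincreasing. Fatou's lemma gives $\liminf_T\mathrm{Loss}_T>0$, so statement 3 fails. ∎

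## C. Proofs of Auxiliary Lemmas

### C.1 A technical lemma

**Lemma C.1.** *If $\dot q=k(t)(h(t)-q)$ with $k(t)\ge k_0>0$, then $q(t)$ is a weighted average of $q(t-\tau)$ and the values of $h$ on $[t-\tau,t]$. The weight of $q(t-\tau)$ is at most $e^{-k_0\tau}$.*

This is the variation of constants formula.

### C.2 Proof of Lemma B.1

For functions of the action, write $\langle g,h\rangle=\sum_a\pi_-(a)g(a)h(a)$. Let $\varrho=\pi_+/\pi_-$. It has mean $1$ and variance $\sigma^2$ under $\pi_-$, and $\varrho(1)>1>\varrho(2)$, with $\varrho(a)=1$ for other actions. Define
$$L_\pm=\sqrt{(1\pm\lambda)^2+\sigma^2},\qquad g=\frac{\varrho+\lambda}{L_+},\qquad g'=\frac{\varrho-\lambda}{L_-},\qquad e=g+g' .$$
Then $g$ and $g'$ are unit vectors, $g>0$, and $g_0=\langle g,1\rangle\in(0,1)$. Also $\langle e,1\rangle>0$. The function $e$ is uniquely maximized at action $1$ and uniquely minimized at action $2$.

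We have
$$\Theta<0\iff\gamma(L_++L_-)>2. \tag{15}$$
For $\gamma<1$, both inequalities say that $(\lambda,\sigma)$ lies outside the ellipse with foci $(\pm1,0)$ and semi-major axis $1/\gamma$. For $\gamma=1$, both hold.

**A single feature.** Take an $m$-ary tree of depth $N$. For a state $s=(a_0,\dots,a_{i-1})$, put
$$c(s)=g(a_0)\cdots g(a_{i-1}),\qquad x(s,a)=c(s)e(a),\qquad \bar v=\langle e,\varrho\rangle .$$
The reward is $c(s)(e(a)-\gamma\bar vg(a))$, except on the last level, where it is $x(s,a)$. Backward induction gives $q_*=x$ and $v_*(s)=\bar vc(s)$. For the estimate $q=\theta x$, the policy is $\pi_+$ if $\theta>0$ and $\pi_-$ if $\theta<0$.

Under a fixed policy and for any full-rank features, the drift (2) is affine with negative definite linear part. Indeed, its quadratic form is
$$\mathbb E\sum_tq_t\Big(\sum_{k\ge1}(1-\lambda)\gamma^k\lambda^{k-1}q_{t+k}-q_t\Big),$$
where $q_t=q(S_t,A_t)$. The coefficients sum to at most one, and $\sum_tq_tq_{t+k}<\sum_tq_t^2$ for every nonzero finite sequence. Every pair is visited with positive probability, so the form is negative.

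We compute the drift of $\theta$ under $\pi_-$ at $\theta=0$. It equals $\sum_i\sum_{k\ge0}(\gamma\lambda)^k\mathbb E[x_ir_{i+k}]$, where $x_i$ and $r_i$ are the feature and reward at level $i$. Since $\mathbb E\,c(S_i)^2=1$, for rewards before the last level we have
$$\mathbb E[x_ir_i]=\langle e,e\rangle-\gamma\bar v\langle e,g\rangle,\qquad \mathbb E[x_ir_{i+k}]=\langle e,g\rangle g_0^{k-1}\big(\langle e,1\rangle-\gamma\bar vg_0\big)\quad(k\ge1).$$
The truncation and the last level contribute $O(1)$ in total, because $\gamma\lambda g_0<1$. The drift is therefore $N\mathcal I+O(1)$, where
$$\mathcal I=\langle e,e\rangle-\frac{\gamma\langle e,g\rangle\langle e,\varrho-\lambda\rangle}{1-\gamma\lambda g_0}.$$

Put $b=1+\langle g,g'\rangle$, which is positive since $e\neq0$. Then $\langle e,e\rangle=2b$ and $\langle e,g\rangle=\langle e,g'\rangle=b$. Also $L_-b+2\lambda g_0=L_-+L_+$. By (15),
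$$\mathcal I=\frac{b\,\big(2-\gamma(L_++L_-)\big)}{1-\gamma\lambda g_0}<0 .$$
Fix $N$ so large that the drift at $0$ is negative. Its slope is negative, so it vanishes at some $\theta_-<0$.

Let $v^-(\theta)$ be $\mathbb EU_0$ under $\pi_-$. It is affine in $\theta$, with slope $(1-\lambda)\sum_{k<N}(\gamma\lambda g_0)^k\langle e,1\rangle\ge0$. Moreover,
$$v^-(1)=\bar v-\sum_{k<N}(\gamma\lambda)^k\,\mathbb E_{\pi_-}\big[v_*(S_k)-q_*(S_k,A_k)\big]<\bar v .$$
Under $\pi_+$ at $\theta=1$, the drift is zero and $\mathbb EU_0=\bar v$. Thus
$$0\le v^-(1)-v^-(\theta_-)<\bar v-v^-(\theta_-). \tag{16}$$

**Completing the features.** Extend $x$ to a basis of all functions on the state-action pairs. Multiply the added columns by $\nu\in(0,1]$. Put $y_+=(1,0,\dots,0)$ and $y_-=(\theta_-,0,\dots,0)$.

The policy is $\pi_\pm$ on balls around $y_\pm$ whose radius does not depend on $\nu$. We have $f(y_+)=0$ and $f(y_-)=O(\nu)$. On both balls, the derivatives of $v$ in the added coordinates are $O(\nu)$.

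Rescale rewards and features, by factors independent of $\nu$, so that $\|y_+-y_-\|=1$ and $v(y_+)-v(y_-)=1$. By (16), the derivative of $v$ along the first coordinate near $y_-$ is then a fixed number in $[0,1)$. So (L1)–(L3) hold for all small $\nu$, with one constant $K$ and leak $O(\nu)$. ∎

### C.3 Proof of Lemma B.2

Constants in $O(\cdot)$ depend only on $K$, and $\omega$ is small in terms of $K$. We write $o(1)$ for errors that can be made arbitrarily small, with $\omega$ fixed, by the later choices of parameters.

**Order of the sectors.** On their boundary rays, $\varphi=\psi=0$. There $\dot l_1=-u_1/4$ when $l_1=0$, and $\dot l_2=-u_1/2$ when $l_2=0$. The same signs hold near the rays, since $F$ and $V$ are bounded. As long as $u\ne0$, the rays are therefore crossed strictly, and only in the order I, II, III, IV.

**Timing.** Start at $u(0)=-\xi(1,1/4)$ with $\xi\in[0.1,0.3]$ and $|B(0)|\le\omega$. Suppose that, up to time $2$, we have $|V-1|\le3K\omega$ in sector I, and that $B$ changes by at most $\omega$ in sector II. We verify these hypotheses below. With $h=B-B(0)$,
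$$u_k(t)=e^{-kt}u_k(0)+h(t)-k\int_0^te^{-k(t-t')}h(t')\,dt'. \tag{17}$$

In sector I, $B$ is nondecreasing until it reaches $1-4K\omega$, and afterwards stays within $4K\omega$ of $1$. For $t\le\omega$, (17) gives
$$l_2\ge\xi/4-O(\omega)>0.02,\qquad u_2-u_1\ge3\xi/4-O(\omega)>0.07 .$$
So $u$ stays in sector I during $(0,\omega]$, and $\|u\|\ge1/25$ there.

Until $B$ reaches $1-4K\omega$, and for $t\le\omega$,
$$l_1(t)=\tfrac34h(t)+\tfrac14\xi t+O\big(t(h(t)+t)\big)\ge t/50 .$$
Hence $\varphi\ge c'\Lambda_+t$ for an absolute constant $c'>0$, and $\dot B\ge\gamma^2\kappa^4c'\Lambda_+t\,K\omega$. For large $\Lambda_+$, the level $1-4K\omega$ is reached by time $\omega$.

From time $\omega$ until the end of sector II, or until time $2$ if earlier, (17) now gives
$$u(t)=\big((1-\xi)e^{-t},\ (1-\xi/4)e^{-2t}\big)+O(\omega).$$
The reference curve crosses $l_2=0$ transversally at a time in $(0.77,0.98)$. It crosses $l_1=0$ transversally a time $\log2$ later, at
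$$u_1=\frac{(1-\xi)^2}{4-\xi}\in(0.13,0.21).$$
For small $\omega$, this has three consequences.

- The half-cycle lasts between $1$ and $2$ units of time, with $\|u\|\ge1/25$.
- It ends at $\xi'(1,1/4)$ with $\xi'\in(0.1,0.3)$.
- After decreasing $c'$, we have $\int\varphi\ge c'\Lambda_+$ over sector I and $\int\psi\ge c'\Lambda_0$ over sector II.

Replacing $(B,V,u)$ by $(1-B,1-V,-u)$ gives the same conclusions for sectors III and IV, with $\Lambda_-$ in place of $\Lambda_+$.

**The spring.** In sectors II and IV, $\dot Z=-(1+2\kappa^2)\psi Z$. Starting from $Z_0$, the triple $(y,B,\Omega)$ moves monotonically along a line, by the total amount
$$-Z_0\,\frac{1-e^{-(1+2\kappa^2)\int\psi}}{1+2\kappa^2}\,(y_\Delta,\kappa^2,1).$$
In the cycle below, $y$, $B$ and $\Omega$ are $O(1)$. For small $\kappa$, the change in $B$ is thus at most $\omega$. For large $\Lambda_0$, the displacement is $-(\Omega+B)(y_\Delta,0,1)+o(1)$, with $\Omega$ and $B$ evaluated on entry.

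**One cycle.** Start in $\Sigma$ with $\Omega=\Omega_0$.

*Sector I.* By (L2), $\|y-y_+\|$ does not increase, so $|V-1|\le3K\omega$. On the clock $\int\varphi$, the pair $(y,B)$ follows a stable affine system with equilibrium $(y_+,1)$. For large $\Lambda_+$, the sector ends at $(y,B,\Omega)=(y_+,1,\Omega_0)+o(1)$.

*Sector II.* The triple moves to $(y_--\Omega_0y_\Delta,\ 1,\ -1)+o(1)$.

*Sector III.* By (L2), $\|y-y_-\|$ grows at rate at most $\ell\varphi$. Up to time $2$, it therefore increases by at most $4\Lambda_-\ell$. Choose $\ell$ after $\Lambda_-$ so that this is $o(1)$. Then $\|y-y_-\|\le\omega+o(1)$, and (L3) gives $|V|\le(1-1/K)\omega+o(1)$. For large $\Lambda_-$, the sector ends at $B=B_1$ with
$$|B_1|\le(1-1/K)\omega+o(1).$$

*Sector IV.* The weight $y$ moves by $(1-B_1)y_\Delta+o(1)$. At the end,
$$\|y-y_+\|\le2\omega+o(1),\qquad B=B_1+o(1),\qquad \Omega=-B_1+o(1).$$

These estimates verify the hypotheses used for the timing. Once the errors are small compared with $\omega/K$, the endpoint lies in the relative interior of $\Sigma$. The argument then repeats.

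**The initial point.** Start from $(y_+,0,0,-0.2(1,1/4))$. In sectors I and II, (10) is an ordinary differential equation, so a solution exists. It keeps $y=y_+$ in sector I. In sector II, $y$ moves along the line from $y_+$ to $y_-+o(1)$, and by (L1) it passes through $0$. Let $p^\circ$ be the state at that moment.

Any ideal solution from $p^\circ$, appended to this initial piece, is an ideal solution from $\Sigma$. It still has to traverse sectors III and IV. This takes more than one unit of time, during which $B$ changes from nearly $1$ to nearly $0$. ∎

### C.4 Proof of Lemma B.3

Consider the initial interval on which the slow coordinates are bounded by $S+1$ and $|Q(z)|\le2b_i$ at every level. For small $\beta$, the errors in (12) are at most $1$ there. The better bound $S$ therefore holds.

On the last level, $|\hat Q|=O(\beta)\le b_H$. At any other level, $\hat Q(z)$ is $\gamma$ times an average of values of $Q$ and $\hat Q$ at the next level. By backward induction, $|\hat Q(z)|\le2b_{i+1}$ at level $i$. Hence
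$$|h_z|\le2b_{i+1}+\frac{S\vartheta^i}\eta\le\tfrac23b_i .$$
Lemma C.1 gives $|Q(z)|<b_i$ for $t>0$. Neither of the assumed bounds can be reached, so the interval is all of $[0,5]$. This proves part 1, and it improves the bound on the targets to $|\hat Q(z)|\le b_{i+1}=\vartheta^i/(10H)$.

For part 2, suppose $t\ge1/H$ and $n_i^\top u(t)\ge1/H$. During the preceding $1/(4SH)$ units of time, $n_i^\top\dot I\ge1/(2H)$ if $\beta$ is small. Since $P(z)\le1$, on that interval
$$h_z\ge0.4\,\vartheta^i/H\ \text{ for action }1,\qquad h_z\le0.1\,\vartheta^i/H\ \text{ for every other action}.$$
Choose $\Lambda$ so that $2b_0\exp(-\Lambda\eta/(4SH))\le\vartheta^H/(10H)$. By Lemma C.1, $Q(z)\ge0.3\,\vartheta^i/H$ at time $t$ for action $1$, and $Q(z)\le0.2\,\vartheta^i/H$ for the others. Thus action $1$ is the unique greedy action. The case $n_i^\top u(t)\le-1/H$ is symmetric. ∎
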